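# SHAVER: Instance-Optimal Error Bounds for Maximum Mean Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Given samples from $K$ sub-Gaussian distributions, we want to estimate their largest mean with small mean squared error (MSE). The best instance-dependent guarantee we know of is that of HAVER (Nguyen, Barrett and Jun, 2025), which averages the distributions that look nearly best. We propose an estimator called SHAVER (Signed HAVER) and prove two results about it, both up to logarithmic factors. First, its MSE bound is at most HAVER's on every instance, and on some instances its MSE is $K$ times smaller than HAVER's actual MSE. Second, once each distribution has polylogarithmically many samples, SHAVER attains an explicit rate given by the best average with *signed* weights. We prove a matching lower bound at every mean vector, up to relabeling, for estimators that rarely overestimate, even if they know that the noise is Gaussian. We also show that a sample size condition of this kind is necessary.

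## 1 Introduction

In maximum mean estimation (MME), a learner receives $N_i$ samples from each of $K$ distributions, called arms, and must estimate the largest of their means. Backups in Q-learning and Monte Carlo tree search require such an estimate, and upward errors are a particular concern there because later backups propagate them. The largest empirical mean is biased upward. This has motivated the double estimator (van Hasselt, 2010), the weighted estimator (D'Eramo et al., 2016) and the maxmin estimator (Lan et al., 2020).

Nguyen et al. (2025) analyzed the MSE in this problem. They asked for an estimator that always matches an oracle who knows the best arm (**D1**) and sometimes beats it (**D2**), and they proved that HAVER does both. However, HAVER pays in bias for every suboptimal arm that it cannot rule out, and its guarantee has no matching lower bound. We add two desiderata:

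- **D3:** Can we keep HAVER's bound and gain a power of $K$ even when no individual suboptimal arm can be ruled out?
- **D4:** Can we determine the best achievable MSE on each instance?

Our main contribution is SHAVER, which achieves **D3**, together with a lower bound that answers **D4** for estimators that rarely overestimate. The table shows some consequences when half of the arms are best and every arm has $N$ samples, with $N$ at least polylogarithmic in $K$. Each entry is the worst case over its row, without logarithmic factors.

| Means of the other arms | HAVER's bound | SHAVER |
|---|---|---|
| $O(1)$ distinct values, gaps $\Omega(1/\sqrt N)$ | $1/N$ | $1/(KN)$ |
| One value, any gap | $1/N$ | $1/(K^{1/3}N)$ |
| Any values, gaps at least $a\sqrt{\log(K)/N}$, fixed $a\in(0,\frac14]$ | $1/N$ | $1/(K^{2a}N)$ |

The idea behind the analysis is that a weighted average of means stays below the maximum whenever the weights are nonnegative *in expectation*. The realized weights may be negative, which lets the bias of suboptimal arms cancel although those arms are never identified. The lower bound shows that this cancellation accounts for everything that can be gained.

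## 2 Problem Definition and Preliminaries

**Notations.** The letters $c,C$ denote positive universal constants that may change from line to line, while $C_0,C_1$ are fixed, sufficiently large universal constants. Let $T=\sum_iN_i$ and $L=\log(2T)$. The symbols $\tilde O$ and $\tilde\Theta$ hide powers of $L$. We write $\phi_t$ for the density of $\mathcal N(0,t)$, $\phi=\phi_1$, $Z$ for a standard normal variable, and $\bar\Phi(t)=\mathbb P(Z>t)$.

**The MME problem.** There are $K\ge2$ arms. Arm $i$ has mean $\mu_i$ and a deterministic sample size $N_i\ge1$. In the analysis, arm 1 denotes a best arm, $\Delta_i=\mu_1-\mu_i$, and $\operatorname{MSE}(\hat\mu)=\mathbb E(\hat\mu-\mu_1)^2$. Estimators may be randomized.

**Assumption 1.** All samples are independent. Those of arm $i$ share an unknown law satisfying $\mathbb Ee^{t(X-\mu_i)}\le e^{t^2/2}$ for all real $t$.

This is the setting in which HAVER is analyzed. Let $\hat\mu_i$ be the empirical mean of arm $i$. For a nonempty set $\mathcal B$ of arms, put
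$$N_{\mathcal B}=\sum_{i\in\mathcal B}N_i,\qquad \hat\mu_{\mathcal B}=\frac1{N_{\mathcal B}}\sum_{i\in\mathcal B}N_i\hat\mu_i,\qquad \Delta_{\mathcal B}=\frac1{N_{\mathcal B}}\sum_{i\in\mathcal B}N_i\Delta_i .$$

A constant estimator has zero error on some instances, so a lower bound that holds on every instance must restrict the estimator. We restrict overestimation.

**Definition 2.** An estimator is *$\delta$-safe* on a class of instances if $\mathbb P(\hat\mu>\max_i\mu_i)\le\delta$ on each of them. The default class is that of Assumption 1.

**The HAVER estimator.** Let $\gamma_i=\sqrt{(72/N_i)\log(KT\max_jN_j/N_i)}$. HAVER finds $\hat r=\arg\max_i(\hat\mu_i-\gamma_i)$ and returns $\hat\mu_{\mathcal B}$ for $\mathcal B=\{i:\hat\mu_i\ge\hat\mu_{\hat r}-\gamma_{\hat r},\ \gamma_i\le\frac32\gamma_{\hat r}\}$.

The main theorem of Nguyen et al. bounds its MSE, up to logarithms, by a sum of four nonnegative terms. The first three take a worst case over a set of pivots that contains a population pivot $s$. For that pivot they use the sets
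$$\mathcal B^*=\{i:\mu_i\ge\mu_s-\tfrac16\gamma_s,\ \gamma_i\le\tfrac32\gamma_s\},\qquad \mathcal B^+=\{i:\mu_i\ge\mu_s-\tfrac43(\gamma_s+\gamma_i),\ \gamma_i\le\tfrac32\gamma_s\}.$$
Keeping only the first and third terms shows that their sum is at least
$$\mathsf R_{\rm H}:=\left[\Big(\frac1{N_{\mathcal B^*}}\sum_{i\in\mathcal B^+}N_i\Delta_i\Big)^2\wedge\frac1{N_1}\right]+\left[\frac1{N_{\mathcal B^*}}\wedge\frac1{N_1}\right].$$
Our comparison with $\mathsf R_{\rm H}$ holds for every choice of $s$. The next proposition shows that a sharper analysis of HAVER could not give our rates.

**Proposition 3.** *Suppose the arms are unit-variance Gaussians with $N$ samples each, half are best, and half have gap $1/\sqrt N$. Then $\operatorname{MSE}(\hat\mu^{\rm HAVER})\ge1/(16N)$.*

The proof is in Appendix D.3.

## 3 Warmup: HAVER's Rate via a Pooled Lower Confidence Bound

We first obtain HAVER's rate with a safe estimator. Safe estimators are convenient because we can combine them by taking their maximum.

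Fix $\Lambda\ge L$, with default value $\Lambda=L$. Let $\beta_{\mathcal B}=\sqrt{6\Lambda/N_{\mathcal B}}$ and $\beta_i=\beta_{\{i\}}$. For $n\in\{N_1,\dots,N_K\}$, define
$$\ell=\max_i(\hat\mu_i-\beta_i),\qquad \mathcal U_n=\{i:N_i\ge n\},\qquad \mathcal S_n=\{i\in\mathcal U_n:\hat\mu_i+2\beta_i\ge\ell\}.$$
The pooled lower confidence bound (PLCB) is
$$\hat\mu^{\rm PLCB}=\ell\vee\max_{n:\,\mathcal S_n\ne\emptyset}\big(\hat\mu_{\mathcal S_n}-\beta_{\mathcal S_n}\big).$$
Let $\mathcal H=\{i:\mu_i+3\beta_i\ge\max_j(\mu_j-2\beta_j)\}$. We call a nonempty set $\mathcal B$ a *head* if it is a singleton or if $\mathcal H\cap\mathcal U_n\subseteq\mathcal B\subseteq\mathcal U_n$ for some $n$.

**Theorem 4.** *PLCB is $e^{-\Lambda}$-safe and satisfies*
$$\operatorname{MSE}(\hat\mu^{\rm PLCB})\le C\,\mathsf R_{\rm pool},\qquad \mathsf R_{\rm pool}:=\min_{\text{heads }\mathcal B}\Big(\Delta_{\mathcal B}^2+\frac\Lambda{N_{\mathcal B}}\Big).$$
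*For $\Lambda=L$, we have $\mathsf R_{\rm pool}\le L\,\mathsf R_{\rm H}$ on every instance.*

The proof is in Appendix C. This already removes two of the four terms in HAVER's bound. It does not help on the instance of Proposition 3, which we address next.

## 4 Better than Head Averaging: SHAVER (Signed HAVER)

We group the arms into *bands* by the value of $\lfloor L^2\log N_i\rfloor$. There are at most $L^3$ bands, and equal sample sizes give a single band. For a band $A$, let $n_A=\max_{i\in A}N_i$ and $\mu_A^*=\max_{i\in A}\mu_i$. Every $i\in A$ has $N_i\ge e^{-1/L^2}n_A\ge n_A/2$. We call $A$ *rich* if $n_A\ge C_0\Lambda^{10}$.

In each rich band, SHAVER computes the smallest maximum mean that can explain the histogram of the observations.

> **Algorithm 1: SHAVER**
>
> **Input:** the samples and $\Lambda\ge L$.
>
> Compute $\hat\mu^{\rm PLCB}$ and $U=\max_i(\hat\mu_i+\beta_i)$. For each rich band $A$:
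>
> 1. Set $u_A=(1+12L^{-2})/n_A$. Convert the samples of each $i\in A$ into one number $Y_i$ whose law is nearly $\mathcal N(\mu_i,u_A)$, by the procedure in Appendix B.3.
> 2. Let $\mathcal G_A$ be the set of nonnegative measures $G$ on $\mathbb R$ of mass $|A|$ such that, for every interval $I$,
> $$\Big|\sqrt{\#\{i\in A:Y_i\in I\}}-\sqrt{\textstyle\int_IG*\phi_{u_A}}\Big|\le4\sqrt\Lambda .$$
> 3. Set $\hat\theta_A=\inf\{\theta:\text{some }G\in\mathcal G_A\text{ is supported on }(-\infty,\theta]\}$, with $\inf\emptyset=\infty$.
>
> **Output:** $\hat\mu^{\rm SHAVER}=\hat\mu^{\rm PLCB}\vee\max_{A\text{ rich}}(\hat\theta_A\wedge U)$.

The constraints in step 2 are linear inequalities in $G$. Signed weights arise in the dual problem, and they define the rate.

**Definition 5 (Signed averaging rate).** For a band $A$ and a measurable $g:\mathbb R\to[-1,1]$, let $w(x)=\mathbb Eg(x+Z/\sqrt{n_A})$. Define
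$$\rho_A=\inf_g\ \frac{\displaystyle\sum_{i\in A}w(\mu_i)\Delta_i+\sqrt{\frac1{n_A}\Big(1+\sum_{i\in A}\mathbb E\,g(\mu_i+Z/\sqrt{n_A})^2\Big)}}{\displaystyle\sum_{i\in A}w(\mu_i)},$$
where the infimum is over all $g$ with $w\ge0$ on $(-\infty,\mu_A^*]$ and a positive denominator. Let $\rho=\min_A\rho_A$, the minimum over all bands.

**Theorem 6.** *For all sample sizes, SHAVER is $e^{-\Lambda}$-safe and satisfies*
$$\operatorname{MSE}(\hat\mu^{\rm SHAVER})\le C\Big(\mathsf R_{\rm pool}\ \wedge\ \Lambda^{15}\min_{A\text{ rich}}\rho_A^2\Big).$$
*In particular, for $\Lambda=L$ the MSE is $O(L\,\mathsf R_{\rm H})$ on every instance, and it is $\tilde O(\rho^2)$ whenever $\min_iN_i\ge C_0L^{10}$.*

The proof is in Appendix B. SHAVER thus inherits every rate that Nguyen et al. deduce from their main theorem. The following rates are additional.

**The case of many best arms.** The next three corollaries take $\Lambda=L$ and share one assumption. Their proofs are in Appendix A.

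**Assumption 7.** At least $K^*$ arms have mean $\mu_1$ and at least $N\ge C_0L^{10}$ samples each. The other sample sizes are arbitrary.

**Corollary 8.** *If the nonzero gaps take only the values $D_1,\dots,D_m$, then*
$$\operatorname{MSE}(\hat\mu^{\rm SHAVER})=\tilde O\bigg(\frac K{(K^*)^2N}\prod_{j=1}^m4\Big(1\vee\frac{m^2}{ND_j^2}\Big)^2\bigg).$$

On the instance of Proposition 3 this is $\tilde O(1/(KN))$, whereas HAVER's MSE is at least $1/(16N)$. SHAVER is not told $m$, $K^*$ or the gaps.

**Corollary 9.** *If $K^*\ge K/2$ and the means take at most two values, then $\operatorname{MSE}(\hat\mu^{\rm SHAVER})=\tilde O(1/(K^{1/3}N))$, whatever the gap.*

The gain does not require the means to take few values.

**Corollary 10.** *If $K^*\ge K/2$ and every nonzero gap is at least $D$, then*
$$\operatorname{MSE}(\hat\mu^{\rm SHAVER})=\tilde O\Big(\frac{e^{-2D\sqrt{N\log K}}+K^{-1/2}}N\Big).$$

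**Interpretation of the bound in Theorem 6.** For intuition, imagine two independent observations $Y_i,Y_i'\sim\mathcal N(\mu_i,1/n_A)$ per arm, and consider the average $\sum_ig(Y_i)Y_i'/\sum_ig(Y_i)$. The two terms of $\rho_A$ correspond to its bias and its noise. Head averaging corresponds to an indicator $g$. Definition 5 requires only the smoothed function $w$ to be nonnegative, so $w$ can vanish at the suboptimal means while $g$ changes sign.

Negative values are needed for this. On the instance of Proposition 3, restricting the infimum to $g\ge0$ would raise $\rho^2$ from $O(1/(KN))$ to at least $K^{-o(1)}/N$ (Appendix A).

## 5 Optimality on Every Instance

Fix any sample sizes and any mean vector. A *relabeling* is the instance with arms $\mathcal N(\mu_{\pi(i)},1)$, where the permutation $\pi$ maps each band to itself. All relabelings have the same $\rho$. Averaging over them prevents an estimator from profiting by a guess of which arms are best.

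**Theorem 11.** *Suppose that, on unit-variance Gaussian instances, an estimator $\hat\mu$ satisfies one of the following:*

*(a) it is $\delta$-safe with $\delta=e^{-C_1L^8}$;*

*(b) it is $\frac12$-safe and reads only the first $\lfloor N_i/(C_1L^5)\rfloor$ samples of each arm $i$.*

*Then its MSE, averaged over all relabelings, is at least $c\rho^2/L^6$.*

The proof is in Appendix D.1. With $\Lambda=C_1L^8$, SHAVER itself satisfies (a). Hence, once every $N_i$ exceeds a fixed polynomial in $L$, **the smallest relabeling-averaged MSE in class (a) is $\tilde\Theta(\rho^2)$ at every mean vector**. One estimator attains it at all mean vectors, under any sub-Gaussian noise. Part (b) extends the comparison to estimators that may overestimate half of the time, at the price of a polylogarithmic factor in sample size.

The sample size condition cannot be dropped, even for estimators that are not safe.

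**Proposition 12.** *Let $K$ be sufficiently large and let $N_i=N\le c\log K/\log\log K$ for all $i$. Every estimator has $\operatorname{MSE}\ge K^{1/3}\rho^2$ on some instance with Bernoulli arms.*

The proof is in Appendix D.2.

## 6 Related Work

**Maximum mean estimation.** The closest work is Nguyen et al. (2025). PLCB borrows their pessimistic pivot, their pooling, and their exclusion of arms with few samples. The $\frac12$-safe condition is the half-median unbiasedness of Chernozhukov et al. (2013). Zrnic and Fithian (2024) and Shi and Barber (2026) give intervals that adapt to the number of plausible winners. Those intervals are centered on one arm and are no narrower than a single-arm interval. Namkoong (2026) obtains a lower confidence bound by optimizing over nonnegative mixtures. We know of no earlier characterization of the MSE on every instance.

**Gaussian mixtures.** Minimizing a functional over a confidence region goes back to Donoho (1988). Cai et al. (2007) and Ignatiadis and Wager (2022) use this principle for normal mixtures, and steps 2 and 3 of SHAVER follow it. Goldenshluger and Tsybakov (2004) study endpoint estimation under additive noise. For Gaussian noise and a known number of distinct means, the exponents in Corollaries 8 and 9 are familiar from finite mixture estimation (Wu and Yang, 2020). Here they follow from one bound that assumes neither.

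**Proof techniques.** Optimality up to relabeling comes from best-arm identification (Chen and Li, 2016; Aronow et al., 2026). Obtaining lower bounds by convex duality follows Donoho and Liu (1991) and Polyanskiy and Wu (2019). We turn the dual solution into weights by repeatedly solving the equation of Stein (1972), and we handle relabelings with a theorem of Han and Niles-Weed (2024). Step 1 of SHAVER combines the signed-kernel scheme of Lou et al. (2024) with the Poisson estimator of Wagner (1987). It is only a tool here and we claim no novelty for it, but we prove the version we need.

## 7 Conclusion and Future Work

We have improved HAVER's bound and shown that the signed averaging rate $\rho^2$ describes safe maximum mean estimation on every instance with enough samples. Several questions remain. Our logarithmic factors are large, and we have not studied running time or empirical performance. Theorem 11 does not cover $\frac12$-safe estimators that read every sample. Proposition 12 shows that very small sample sizes need a different rate, which we have not identified.

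# Appendix

**Normalization.** Within a band $A$, we rescale the real line so that the means become $x_i=\sqrt{n_A}(\mu_i-\mu_A^*)\le0$. For bounded measurable $g$, write $\mathsf Sg=g*\phi$ and
$$W(g)=\sum_{i\in A}\mathsf Sg(x_i),\quad B(g)=\sum_{i\in A}|x_i|\,\mathsf Sg(x_i),\quad V(g)^2=\|g\|_\infty^2+\sum_{i\in A}\mathsf S(g^2)(x_i).$$
Call $g$ *admissible* if $\mathsf Sg\ge0$ on $(-\infty,0]$ and $W(g)>0$. By homogeneity,
$$\rho_A=\mu_1-\mu_A^*+\frac{r_A}{\sqrt{n_A}},\qquad r_A:=\inf_{g\text{ admissible}}\frac{B(g)+V(g)}{W(g)}.\tag1$$
We often use $|A|\le K\le T=e^L/2$. We also have
$$|A|^{-1/2}\le r_A<5\sqrt L.\tag2$$
The first inequality is Cauchy–Schwarz. For the second, take $g=\mathbf 1_{[0,\infty)}$. Then $W\ge\frac12$ and $V^2=1+W\le6W^2$. Since $t\bar\Phi(t)\le e^{-L}$ for $t\ge\sqrt{2L}$, we also have $B\le\sqrt{2L}\,W+\frac12\le(\sqrt{2L}+1)W$.

## A SHAVER's Corollaries

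Under Assumption 7, some band $A$ contains $k^*\ge K^*/L^3$ best arms and has $n_A\ge N$. This band is rich, so Theorem 6 and (1) give $\operatorname{MSE}=\tilde O(r_A^2/N)$. It remains to bound $r_A$.

**Proof of Corollary 8.** Let $d_j=\sqrt{n_A}D_j$, $\xi_j=\min(1/m,1/d_j)$, and
$$w(x)=\prod_{j=1}^m\sin^2\big(\xi_j(x+d_j)\big).$$
This is a linear combination of functions $e^{\mathrm i\omega x}$ with $|\omega|\le2$, and the absolute values of its coefficients sum to at most 1. Multiplying each coefficient by $e^{\omega^2/2}$ gives a real $g$ with $\mathsf Sg=w$ and $\|g\|_\infty\le e^2$. As $w$ vanishes at every nonzero $x_i$, we have $B(g)=0$. Using $\sin^2t\ge t^2/2$ on $[0,1]$,
$$r_A\le\frac{e^2\sqrt{K+1}}{k^*w(0)}\le\frac{e^2\sqrt{K+1}}{k^*}\prod_{j=1}^m2\Big(1\vee\frac{m^2}{d_j^2}\Big).\tag3$$
Finally, $d_j^2\ge ND_j^2$. ∎

**Proof of Corollary 9.** Let $d\ge0$ be the normalized gap. If $d\le K^{-1/6}$, then $g\equiv1$ gives $r_A\le d+\sqrt{2/k^*}=\tilde O(K^{-1/6})$. Otherwise (3) gives $r_A=\tilde O(K^{-1/2}K^{1/3})$. ∎

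**Proof of Corollary 10.** Take $g=\mathbf 1_{[t,\infty)}$ with $t=\sqrt{\log K}$. Then $W\ge k^*\bar\Phi(t)\ge cL^{-7/2}\sqrt K$ and $V^2=1+W$, so $V/W=\tilde O(K^{-1/4})$. For $d\ge D\sqrt N$,
$$d\,\bar\Phi(t+d)\le d\,e^{-td-d^2/2}\bar\Phi(t)\le e^{-tD\sqrt N}\bar\Phi(t).$$
Hence $B/W\le2L^3e^{-tD\sqrt N}$. ∎

**Nonnegative weights do not suffice.** On the instance of Proposition 3, let $g\ge0$ with $\|g\|_\infty=1$, and put $t=\sqrt{2\log K}$. Since $\phi(y)\le e^{t+1/2}\phi(y+1)$ for $y\le t$, we have $\mathsf Sg(0)\le e^{t+1/2}\mathsf Sg(-1)+1/K$. Thus $W\le(1+e^{t+1/2})B+\frac12$. As $V\ge1$, this gives $(B+V)/W\ge1/(1+e^{t+1/2})=K^{-o(1)}$.

## B SHAVER's Theorem 6

**Proof.** Let $G_A=\sum_{i\in A}\delta_{\mu_i}$. Let $\mathcal E^+$ be the event that $G_A\in\mathcal G_A$ for all rich $A$ and that the event $\mathcal E$ of Appendix C holds. By Lemmas 13 and 17, its complement has probability at most
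$$2e^{-2\Lambda}+2K^2e^{-6\Lambda}+Ke^{-5\Lambda}\le3e^{-2\Lambda}\le e^{-\Lambda}.$$
On $\mathcal E^+$ we have $\hat\theta_A\le\mu_A^*\le\mu_1\le U$. Therefore
$$\hat\mu^{\rm PLCB}\le\hat\mu^{\rm SHAVER}\le\mu_1,\qquad \hat\mu^{\rm SHAVER}\ge\ell\vee\hat\theta_A .$$
This proves safety, and by (8) the squared error on $\mathcal E^+$ is at most $C\mathsf R_{\rm pool}$.

Fix a rich band and let $e_A=\sqrt{n_A}(\mu_A^*-\hat\theta_A)$. On $\mathcal E$, the best arm of the band gives $\mu_A^*-\ell\le C\sqrt{\Lambda/n_A}$. So on $\mathcal E^+$, Lemma 14 yields
$$\sqrt{n_A}\,(\mu_A^*-\hat\mu^{\rm SHAVER})\le C\sqrt\Lambda\,(e_A\wedge1)\le C\Lambda^{15/2}r_A.$$
By (1), the squared error on $\mathcal E^+$ is at most $C\Lambda^{15}\rho_A^2$.

By (9), the complement of $\mathcal E^+$ contributes at most $C\Lambda/T$. This is absorbed in both bounds, because $\mathsf R_{\rm pool}\ge\Lambda/T$ and, by (2), $\rho_A^2\ge1/(|A|n_A)\ge1/(2T)$. ∎

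### B.1 Coverage and accuracy

For a density $f$, write $f(I)=\int_If$. From here on, let
$$b=\frac1{2\sqrt L},\qquad R=6L^{3/2},\qquad\text{so that } bR=3L.$$
Let $W_\circ,B_\circ,V_\circ$ be defined like $W,B,V$, with the sums restricted to $A_\circ=\{i\in A:x_i\ge-R\}$.

**Lemma 13.** *If the $Y_i$ are independent with laws exactly $\mathcal N(\mu_i,u_A)$, then $\mathbb P(G_A\notin\mathcal G_A)\le2|A|^2e^{-6\Lambda}$.*

**Proof.** For a sum $X$ of independent Bernoulli variables with mean $a$, Chernoff's bound and $x\log(x/a)-x+a\ge(\sqrt x-\sqrt a)^2$ give $\mathbb P(|\sqrt X-\sqrt a|>t)\le2e^{-t^2}$.

Cut the line into $|A|$ pieces of mass one under $G_A*\phi_{u_A}$. Apply the bound with $t=\sqrt{6\Lambda}$ to the at most $|A|^2$ unions of consecutive pieces. Any interval lies between two such unions, the inner one possibly empty, whose masses differ from its own by at most 2. Finally, $\sqrt{6\Lambda}+\sqrt2\le4\sqrt\Lambda$. ∎

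**Lemma 14.** *If $A$ is rich and $G_A\in\mathcal G_A$, then $e_A\wedge1\le C\Lambda L^6r_A$.*

**Proof.** Since $T\ge n_A\ge C_0$, we may assume $L\ge12$. In normalized units the noise variance is $v=1+12L^{-2}$. Let $0<\varepsilon<e_A\wedge1$. Then some $\tilde G\in\mathcal G_A$ is supported on $(-\infty,-\varepsilon]$. Put $f=G_A*\phi_v$ and $\tilde f=\tilde G*\phi_v$. For every interval $I$ we have $|f(I)^{1/2}-\tilde f(I)^{1/2}|\le8\sqrt\Lambda$, and hence
$$|f(I)-\tilde f(I)|\le C\Lambda\sqrt{1+f(I)}.\tag4$$
We show that $\varepsilon\le C\Lambda L^6r_A$.

*Step 1: choose the weights.* By (2), some admissible function has $(B+V)/W\le2r_A\wedge5\sqrt L$. For this function, $W_\circ\ge W-B/R\ge W/2$. Lemma 15 therefore supplies an admissible $g$ with
$$|g(y)|\le Ce^{-b|y|},\qquad 1+B(g)+V(g)\le Cr_AW(g).\tag5$$
In particular, $(g^2*\phi_t)(y)\le Ce^{-2b|y|}$ for $0<t\le4$.

*Step 2: undo the excess variance.* Set $\sigma^2=1/L$, $s=v-1+\sigma^2$ and $m=\lceil3L\rceil$, and define
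$$\kappa=\sum_{j=0}^m\frac{(-s/2)^j}{j!}\,\phi_{\sigma^2}^{(2j)},\qquad h=g*\kappa .$$
We use the Hermite orthogonality relations $\int\phi_t^{(j)}\phi_t^{(k)}/\phi_t=j!\,t^{-j}\mathbf 1\{j=k\}$.

By the heat equation, $h*\phi_v$ is the degree-$m$ Taylor polynomial of $t\mapsto g*\phi_t$ at $t=1+s$, evaluated at $t=1$. Since $s\le1/e$, the Lagrange remainder and Cauchy–Schwarz give
$$|h*\phi_v-\mathsf Sg|(x)\le s^{m+1}\frac{\sqrt{(2m+2)!}}{2^{m+1}(m+1)!}\sup_{1\le t\le1+s}\sqrt{(g^2*\phi_t)(x)}\le Ce^{-3L}e^{-b|x|}.$$
Since $s/\sigma^2=1+12/L$, for $p\in\{0,1,2\}$ we have
$$\int\frac{(\kappa^{(p)})^2}{\phi_{\sigma^2}}=\sigma^{-2p}\sum_{j=0}^m\Big(\frac s{\sigma^2}\Big)^{2j}\frac{(2j+p)!}{4^j(j!)^2}\le CL^5 .$$
Hence $|h^{(p)}|^2\le CL^5\,(g^2*\phi_{\sigma^2})$, again by Cauchy–Schwarz.

*Step 3: separate $f$ from $\tilde f$.* Let $\psi(y)=(y+\varepsilon)h(y)-vh'(y)$. Gaussian integration by parts gives $(\psi*\phi_v)(x)=(x+\varepsilon)(h*\phi_v)(x)$. By Step 2, this differs from $(x+\varepsilon)\mathsf Sg(x)$ by at most $Ce^{-2L}$, uniformly in $x$. The latter function is nonpositive on the support of $\tilde G$. Both measures have mass at most $e^L$, so
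$$\varepsilon W(g)-B(g)\le C+\int\psi\,(f-\tilde f).\tag6$$

*Step 4: bound the integral.* Partition $\mathbb R$ into cells $J$ of length $\sigma$. Let $\Gamma=g^2*\phi_{2\sigma^2}$, $\Gamma_J=\inf_J\Gamma$ and $d_J=\sup_{y\in J}|y|$. For $|z|\le\sigma$ we have $\phi_{\sigma^2}(y)\le C\phi_{2\sigma^2}(y+z)$. So Step 2 gives
$$\sup_J\big(|\psi|+|\psi'|\big)\le CL^{5/2}(1+d_J)\sqrt{\Gamma_J}.$$
Integrating by parts on each cell and using (4),
$$\int\psi\,(f-\tilde f)\le C\Lambda L^{5/2}\sum_J(1+d_J)\sqrt{\Gamma_J\,(1+f(J))}.$$
Cells with $d_J>R$ have $\Gamma_J\le Ce^{-2bd_J}$ and $1+f(J)\le e^L$. Together they contribute at most $Ce^{L/2}L^{5/2}e^{-bR}\le C$ to the sum.

There are at most $12L^2$ other cells. By Cauchy–Schwarz they contribute at most
$$CRL\Big(L^2+\int\Gamma f\Big)^{1/2}\le CL^{7/2}(1+V(g)).$$
Here we used $\int\Gamma f=\sum_{i\in A}(g^2*\phi_{v+2\sigma^2})(x_i)\le C(1+V(g)^2)$, which follows from Lemma 16.

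Thus (6) and (5) give $\varepsilon W(g)\le C\Lambda L^6(1+B(g)+V(g))\le C\Lambda L^6r_AW(g)$. ∎

### B.2 Localization

The two lemmas in this subsection hold for every band, rich or not.

**Lemma 15.** *Let $g$ be bounded, with $\mathsf Sg\ge0$ on $[-R,0]$, $W_\circ(g)>0$, and $q:=(B_\circ(g)+V_\circ(g))/W_\circ(g)\le10\sqrt L$. Then there is an admissible $g_0$ such that*
$$|g_0(y)|\le Ce^{-b|y|},\qquad 1+B(g_0)+V(g_0)\le Cq\,W(g_0).$$
*In particular, $r_A\le Cq$.*

**Proof.** Scale so that $\|g\|_\infty=1$. Let $a=2b$ and
$$g_0(y)=\Big[g(y-a)e^{ay-a^2/2}+2e^{-3L}e^{by-b^2/2}\Big]\mathbf 1\{y\le4\sqrt L\}.$$
The bound on $|g_0|$ follows from $4a\sqrt L=4$. For $x\le0$, a Gaussian change of measure gives
$$\mathsf Sg_0(x)=e^{ax}\,\mathbb E\big[g(x+Z)\mathbf 1\{x+a+Z\le4\sqrt L\}\big]+2e^{-3L}e^{bx}\,\mathbb P(x+b+Z\le4\sqrt L).$$
The first term differs from $e^{ax}\mathsf Sg(x)\mathbf 1\{x\ge-R\}$ by at most $e^{-3L}e^{bx}$. For $x\ge-R$ this is because $\bar\Phi(3\sqrt L)\le e^{-3L}$, and for $x<-R$ it is because $e^{bx}\le e^{-3L}$. The probability in the second term is at least $\frac12$. Hence
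$$0\le\mathsf Sg_0(x)-e^{ax}\mathsf Sg(x)\mathbf 1\{x\ge-R\}\le3e^{-3L}e^{bx}\qquad(x\le0).$$
It follows that $\mathsf Sg_0\ge0$ on $(-\infty,0]$ and $B(g_0)\le B_\circ(g)+C$. By Jensen's inequality,
$$W(g_0)\ge W_\circ(g)\,e^{-aB_\circ(g)/W_\circ(g)}\ge e^{-10}W_\circ(g).$$
The same change of measure gives, for $x\le0$,
$$\mathsf S(g_0^2)(x)\le2e^{2ax+a^2}\mathsf S(g^2)(x+a)+Ce^{-6L}.$$
This is at most $Ce^{-6L}$ for $x<-R$. By Lemma 16, it is at most $C(\mathsf S(g^2)(x)+e^{-L})$ otherwise. Since $V_\circ(g)\ge1$, we get $V(g_0)\le CV_\circ(g)$. Combining the bounds on $B$, $V$ and $W$ proves the lemma. ∎

**Lemma 16.** *Let $0\le h\le1$, $|d|\le L^{-1/2}$ and $1\le t\le1+3/L$. Then $(h*\phi_t)(x+d)\le C(\mathsf Sh(x)+e^{-L})$ for all $x$.*

**Proof.** For $|y|\le5\sqrt L$, we have $\log(\phi_t(y-d)/\phi(y))\le y^2(t-1)/2+|yd|\le43$. The remaining mass of $\phi_t(\cdot-d)$ is at most $\mathbb P(|Z|>2\sqrt L)\le2e^{-2L}$. ∎

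### B.3 Step 1 of the algorithm

Fix an arm in a rich band $A$, with mean $\mu$ and samples $X_1,\dots,X_N$. Write $\tau=L^{-2}$ and $u=u_A$. For $C_0$ large,
$$\tau\le\tfrac1{100},\qquad \tfrac12C_0\Lambda^4\tau^{-3}\le N\le e^\Lambda,\qquad 1+10\tau\le uN\le2.$$

Let $p$ be the average of the last $\lceil\tau N\rceil$ samples, and let $N'=N-\lceil\tau N\rceil$. Draw $M\sim\operatorname{Poisson}(\lambda)$ with $\lambda=(1-3\tau)N$. If $M>N'$, output $Y=p$. Otherwise put
$$a_j=\frac{X_j-p}\lambda,\qquad q(y)=\Big[\prod_{j=1}^M\Big(1-a_j\frac d{dy}\Big)\Big]\phi_u(y-p),$$
and draw $Y$ from the density $q_+/\int q_+$. This is well defined because $\int q=1$. Different arms use independent randomness.

**Lemma 17.** *The total variation distance between the law of $Y$ and $\mathcal N(\mu,u)$ is at most $e^{-5\Lambda}$.*

**Proof.** Condition on a value of $p$ with $(p-\mu)^2\le\tau$. The other values have probability at most $2e^{-\tau^2N/2}$. Then $\mathbb E(X_1-p)^2\le1+\tau$. For the analysis, extend $X_1,\dots,X_{N'}$ by fresh copies, so that $q$ is defined for every $M$.

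The Fourier transform of $q$ is $\hat q(\xi)=e^{\mathrm i\xi p-u\xi^2/2}\prod_{j\le M}(1+\mathrm i\xi a_j)$. The Poisson generating function gives
$$\mathbb E\hat q(\xi)=e^{\mathrm i\xi\mu-u\xi^2/2},\qquad \mathbb E|\hat q(\xi)|^2\le e^{-\xi^2(u-(1+\tau)/\lambda)}\le e^{-\tau\xi^2/N}.$$
By Fourier inversion and Plancherel's theorem, $\mathbb Eq=\phi_u(\cdot-\mu)$ and $\mathbb E\|q\|_2^2\le N$.

Let $F$ be the event that
$$M\le N',\qquad \sum_{j\le N'}(X_j-p)^2\le(1+2\tau)N,\qquad \max_{j\le N'}|X_j-p|\le8\sqrt\Lambda.$$
The Poisson tail bound, Bernstein's inequality for sub-exponential variables, and a union bound give
$$\mathbb P(F^c)\le Ce^{-c\tau^2N}+2Ne^{-49\Lambda/2}\le e^{-20\Lambda}.$$
On $F$ we have $\sum_{j\le M}a_j^2\le(1+9\tau)/N$. Thus $\omega^2:=u-\sum_{j\le M}a_j^2\ge\tau/N$, and
$$\sum_{j\le M}|a_j/\omega|^3\le C\sqrt{\Lambda/(\tau^3N)}\le\tfrac1{40}(4\sqrt\Lambda)^{-3}.$$
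Lemma 18 therefore applies to $q_0(y)=\omega\,q(p+\sum_ja_j+\omega y)$, with $\alpha_j=a_j/\omega$ and $t_0=4\sqrt\Lambda$. It shows that $\int q_+\le1+e^{-8\Lambda}$ on $F$.

Consequently, the law of $Y$ dominates the signed density
$$(1-e^{-8\Lambda})\phi_u(\cdot-\mu)-\mathbb E\big[|q|\mathbf 1_{F^c}\big].$$
Use this on $[\mu-1,\mu+1]$ with Cauchy–Schwarz, and bound the Gaussian mass outside that interval by $2e^{-N/4}$. The conditional distance is then at most $e^{-8\Lambda}+\sqrt{2Ne^{-20\Lambda}}+2e^{-N/4}$. Adding the probability of a bad $p$ gives at most $e^{-5\Lambda}$. ∎

**Lemma 18.** *Let $t_0\ge4$, and let real numbers $\alpha_j$ satisfy $t_0^3\sum_j|\alpha_j|^3\le\frac1{40}$. Let $q_0$ be a real polynomial times a Gaussian density, with*
$$\int q_0(y)e^{zy}dy=e^{z^2/2}\,\Pi(z),\qquad \Pi(z)=\prod_jE(\alpha_jz),\qquad E(\zeta)=(1+\zeta)e^{-\zeta+\zeta^2/2}.$$
*Then the negative part of $q_0$ has integral at most $e^{-t_0^2/2}$.*

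**Proof.** The Weierstrass factor satisfies $|E(\zeta)-1|\le|\zeta|^3$ for $|\zeta|\le1$ (Rudin, 1987, Lemma 15.8). Note that $|\alpha_j|t_0\le\frac12$. Hence, for real $t,\xi$ with $|t|,|\xi|\le t_0$,
$$|\Pi(t+\mathrm i\xi)-1|\le e^{8/40}-1\le\tfrac14.$$
For real $x,y$ with $|x|\le\frac12$,
$$|E(x+\mathrm iy)|^2=E(x)^2\Big(1+\frac{y^2}{(1+x)^2}\Big)e^{-y^2}\le E(x)^2e^{6|x|y^2}.$$
So $|\Pi(t+\mathrm i\xi)|\le2e^{\xi^2/4}$ for $|t|\le t_0$ and all real $\xi$.

For any real $t$, Fourier inversion gives
$$q_0(y)=\frac{e^{t^2/2-ty}}{\sqrt{2\pi}}\,\mathbb E\big[e^{\mathrm i(t-y)Z}\,\Pi(t+\mathrm iZ)\big].$$
If $|y|\le t_0$, take $t=y$. The expectation differs from 1 by at most $\frac14+3\mathbb E[e^{Z^2/4}\mathbf 1\{|Z|>4\}]<1$, so $q_0(y)>0$.

If $|y|>t_0$, take $t=t_0\operatorname{sign}(y)$. Then $|q_0(y)|\le2e^{t_0^2/2-t_0|y|}$, whose integral over $|y|>t_0$ is $4e^{-t_0^2/2}/t_0\le e^{-t_0^2/2}$. ∎

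## C PLCB's Theorem 4

**Proof.** Let $\mathcal D_n=\{i\in\mathcal U_n:\Delta_i\le\beta_i\}$. Let $\mathcal E$ be the event that $|\hat\mu_{\mathcal B}-\mathbb E\hat\mu_{\mathcal B}|\le\beta_{\mathcal B}$ whenever $\mathcal B$ is a singleton or a nonempty $\mathcal D_n$. These are at most $2K$ deterministic sets, so $\mathbb P(\mathcal E^c)\le4Ke^{-3\Lambda}\le2e^{-2\Lambda}$.

*Safety.* On $\mathcal E$ we have $\max_j(\mu_j-2\beta_j)\le\ell\le\mu_1$, and therefore $\mathcal D_n\subseteq\mathcal S_n\subseteq\mathcal H\cap\mathcal U_n$. Every $i\in\mathcal S_n\setminus\mathcal D_n$ satisfies $0\le\mu_1-\hat\mu_i\le2\Delta_i$. Summing over these arms and over $\mathcal D_n$,
$$-\sqrt{6\Lambda N_{\mathcal S_n}}\le\sum_{i\in\mathcal S_n}N_i(\mu_1-\hat\mu_i)\le2\sum_{i\in\mathcal S_n}N_i\Delta_i+\sqrt{6\Lambda N_{\mathcal S_n}}.\tag7$$
The left inequality shows that $\hat\mu^{\rm PLCB}\le\mu_1$ on $\mathcal E$.

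*Accuracy.* We claim that on $\mathcal E$, for every head $\mathcal B$,
$$0\le\mu_1-\hat\mu^{\rm PLCB}\le4(\Delta_{\mathcal B}+\beta_{\mathcal B}).\tag8$$
For singletons this follows from $\ell\ge\mu_i-2\beta_i$. Now let $\mathcal H\cap\mathcal U_n\subseteq\mathcal B\subseteq\mathcal U_n$. If $\mu_1-\ell\le2\Delta_{\mathcal B}$, the claim holds.

Otherwise, every $i\in\mathcal B$ with $\Delta_i\le2\Delta_{\mathcal B}$ has $\mu_i>\ell$ and so belongs to $\mathcal S_n$. By Markov's inequality, $N_{\mathcal S_n}\ge N_{\mathcal B}/2$. Since $\mathcal S_n\subseteq\mathcal B$, we get $\Delta_{\mathcal S_n}\le2\Delta_{\mathcal B}$ and $\beta_{\mathcal S_n}\le\sqrt2\beta_{\mathcal B}$. The right inequality of (7) bounds the error by $2\Delta_{\mathcal S_n}+2\beta_{\mathcal S_n}$, which proves (8).

*The failure event.* Both PLCB and SHAVER always lie in $[\ell,U]$. Any such $\hat\mu$ satisfies $|\hat\mu-\mu_1|\le\max_i(|\hat\mu_i-\mu_i|+\beta_i)$. By a union bound on the sub-Gaussian tails, this maximum has fourth moment at most $C\Lambda^2$. So for any event $F$ with $\mathbb P(F)\le3e^{-2\Lambda}$, Cauchy–Schwarz gives
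$$\mathbb E[(\hat\mu-\mu_1)^2\mathbf 1_F]\le C\Lambda e^{-\Lambda}\le C\Lambda/T.\tag9$$
Together, (8) and (9) prove the MSE bound.

*Comparison with HAVER.* Let $\Lambda=L$. The width $\gamma_i$ is decreasing in $N_i$, so $\{i:\gamma_i\le\frac32\gamma_s\}=\mathcal U_n$ for some $n$. Also $\gamma_i\ge\sqrt{72L/N_i}$, so $\frac43\gamma_i\ge3\beta_i$. Thus $\mathcal H\cap\mathcal U_n\subseteq\mathcal B^+\subseteq\mathcal U_n$, and $\mathcal B^+$ is a head. Moreover, $s\in\mathcal B^*\subseteq\mathcal B^+$. The heads $\mathcal B^+$ and $\{1\}$ give
$$\mathsf R_{\rm pool}\le\Big(\Delta_{\mathcal B^+}^2+\frac L{N_{\mathcal B^+}}\Big)\wedge\frac L{N_1}\le L\,\mathsf R_{\rm H}.\qquad∎$$

## D Lower Bounds

### D.1 Proof of Theorem 11

We use the following result (Han and Niles-Weed, 2024, Corollary 1.3, part 1). Let $z_1,\dots,z_k$ lie in an interval of length $d$. Let $P$ be the law of a uniformly random permutation of these numbers plus independent standard normal noise. Let $Q$ be the $k$-fold product of $k^{-1}\sum_i\mathcal N(z_i,1)$. Then
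$$\log\big(1+\chi^2(P\|Q)\big)\le Cd^3.\tag{10}$$

**Proof.** The samples of a Gaussian arm $i\in A$ can be simulated from one observation $Y_i\sim\mathcal N(\mu_i,1/n_A)$ without knowing $\mu_i$: add independent noise to reach variance $1/N_i$, and use sufficiency of the sample mean. We may therefore treat $\hat\mu$ as a randomized function of $(Y_i)$. In the normalized units of its band, $Y_i$ has variance 1.

For each band, take $\varepsilon_A$, $\tilde G_A$, $f_A$, $\tilde f_A$ and $D_A$ from Lemma 19. Then $\sum_AD_A\le\frac1{100}$. We define three laws for $(Y_i)$. In each, bands are independent and arms outside $A_\circ$ keep their means.

- Under $P$, the means in $A_\circ$ are permuted uniformly at random.
- Under $Q$, the observations in $A_\circ$ are i.i.d. with density $f_A/|A_\circ|$.
- Under $\tilde Q$, the means in $A_\circ$ are i.i.d. from $\tilde G_A/|A_\circ|$.

The law $\tilde Q$ is a mixture of Gaussian instances whose means are all at most
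$$\theta:=\max_A\big(\mu_A^*-\varepsilon_A/\sqrt{n_A}\big)\le\mu_1-c\rho/L^3,$$
where the inequality uses (1). So a $\delta$-safe estimator has $\tilde Q(\hat\mu>\theta)\le\delta$.

We show that $P(\hat\mu>\theta)\le0.7$ in both cases. This gives an MSE of at least $c\rho^2/L^6$ under $P$. The argument can be started from any relabeling, and averaging over the starting point proves the theorem.

*Case (a).* By (10), $1+\chi^2(P\|Q)\le H:=e^{CL^3R^3}\le e^{CL^8}$. Markov's inequality gives $P(dP/dQ>8H)\le\frac18$.

Next we control $dQ/d\tilde Q=\prod_A\prod_{i\in A_\circ}(f_A/\tilde f_A)(Y_i)$ under $P$. We drop the subscript $A$ on the densities. Where $f>2\tilde f$, we have $f\le6(f-\tilde f)^2/(f+\tilde f)$. So the probability that some $Y_i$ with $i\in A_\circ$ falls in this set, in some band, is at most $6\sum_AD_A\le0.06$.

Let $h=(f/\tilde f)\mathbf 1\{f\le2\tilde f\}$ and $k=|A_\circ|$. Then
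$$\int hf=\int_{f\le2\tilde f}\Big(\frac{(f-\tilde f)^2}{\tilde f}+2f-\tilde f\Big)\le3D_A+k.$$
By the AM–GM inequality,
$$\mathbb E_P\prod_{i\in A_\circ}h(Y_i)=\prod_{i\in A_\circ}\mathsf Sh(x_i)\le\Big(\frac1k\int hf\Big)^k\le e^{3D_A}.$$
Hence $P(dQ/d\tilde Q>20)\le0.06+e^{0.03}/20\le\frac18$. For $C_1$ large, we conclude that
$$P(\hat\mu>\theta)\le\tfrac14+160H\delta\le\tfrac12.$$

*Case (b).* Now $\hat\mu$ can be simulated even after independent noise raises the variance of every normalized $Y_i$ to $C_1L^5$. In units of the new standard deviation, the means in $A_\circ$ span a length of at most $6/(\sqrt{C_1}L)$. Summing (10) over at most $L^3$ bands shows that, for $C_1$ large, the noisy versions of $P$ and $Q$ are within $0.1$ in total variation.

Squared Hellinger distance is subadditive over products, and $\int(f_A^{1/2}-\tilde f_A^{1/2})^2\le D_A$. So $Q$ and $\tilde Q$ are within $(\sum_AD_A)^{1/2}\le0.1$ in total variation, and added noise cannot increase this. Thus $P(\hat\mu>\theta)\le0.5+0.2$. ∎

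The next lemma is the main step. It shows that the means of a band can be pushed down by nearly $r_A$ while the mixture density barely changes.

**Lemma 19.** *Let $\eta=1/(200L^3)$, and let $\varepsilon_A=c\eta r_A$ for a small universal $c$. There is a measure $\tilde G_A$ of mass $|A_\circ|$ on $[-R,-\varepsilon_A]$ such that $f_A=\sum_{i\in A_\circ}\phi(\cdot-x_i)$ and $\tilde f_A=\tilde G_A*\phi$ satisfy*
$$D_A:=\int\frac{(f_A-\tilde f_A)^2}{f_A+\tilde f_A}\le2\eta .$$

**Proof.** We drop the subscript $A$ and write $k=|A_\circ|$. By (2), $0<\varepsilon\le\frac12$. It suffices to find $\tilde G$ such that
$$\int\psi\,(f-\tilde f)\le\eta V_\circ(\psi)\quad\text{for all bounded measurable }\psi.\tag{11}$$
Indeed, $\psi=(f-\tilde f)/(f+\tilde f)$ then gives $D\le\eta\sqrt{1+D}$, so $D\le2\eta$. Suppose that no such $\tilde G$ exists. We construct weights that contradict the definition of $r$.

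*Step 1: duality.* The measures of mass $k$ on $[-R,-\varepsilon]$ form a weakly compact convex set, and $\{\psi:V_\circ(\psi)\le1\}$ is convex. The left side of (11) is linear in $\psi$, and it is affine and continuous in $\tilde G$. By the minimax theorem (Fan, 1953), the minimum over $\tilde G$ and the supremum over $\psi$ can be exchanged. So some $\psi$ with $V_\circ(\psi)\le1$ satisfies
$$\Sigma:=\int\psi f-kc_*>\eta,\qquad c_*:=\max_{[-R,-\varepsilon]}\mathsf S\psi .$$
Put $\psi_0=\psi-c_*$ and $F=\mathsf S\psi_0$. Then $F\le0$ on $[-R,-\varepsilon]$ and $\sum_{i\in A_\circ}F(x_i)=\Sigma$. Since $|\int\psi f|\le\sqrt k$, we have $|c_*|\le(\Sigma+\sqrt k)/k$. Therefore
$$V_\circ(\psi_0)\le1+|c_*|\sqrt{k+1}\le3(1+\Sigma)\le6\Sigma/\eta .$$

*Step 2: divide out the zeros.* The function $F$ is entire, nonpositive at $-\varepsilon$, and positive somewhere in $(-\varepsilon,0]$. So it has finitely many zeros $z_1,\dots,z_m$ in $[-\varepsilon,0]$, counted with multiplicity, and $m\ge1$. Applying Lemma 20 $m$ times gives a bounded $g$ with
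$$F(x)=\mathsf Sg(x)\prod_{j=1}^m(x-z_j),\qquad V_\circ(g)\le2^mV_\circ(\psi_0).$$
On $[-R,-\varepsilon)$, the product has a constant sign and $F\le0$, so $\mathsf Sg$ does not take both signs there. It is also continuous and has no zero in $[-\varepsilon,0]$. Hence it does not take both signs on $[-R,0]$. Replacing $g$ by $-g$ if necessary, we have $w:=\mathsf Sg\ge0$ and $|F(x)|=w(x)\prod_j|x-z_j|$ on $[-R,0]$.

*Step 3: evaluate the weights.* On $[-\varepsilon,0]$ we have $F\le\varepsilon^mw$. On $[-R,-\varepsilon]$ we have $F(x)\le-(|x|-\varepsilon)^mw(x)$. Summing over the arms,
$$0<\Sigma\le\varepsilon^mW_\circ(g)-\sum_{i\in A_\circ}(|x_i|-\varepsilon)_+^m\,w(x_i).$$
So $W_\circ(g)>0$. By Jensen's inequality, the $w$-weighted average of $(|x_i|-\varepsilon)_+$ is at most $\varepsilon$, which gives $B_\circ(g)\le2\varepsilon W_\circ(g)$. Moreover,
$$V_\circ(g)\le6\cdot2^m\Sigma/\eta\le6(2\varepsilon)^mW_\circ(g)/\eta\le12\varepsilon W_\circ(g)/\eta .$$
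Thus the ratio $q$ of Lemma 15 is at most $14\varepsilon/\eta=14cr$, which is at most $10\sqrt L$ by (2). That lemma gives $r\le14Ccr$. Since $r>0$, this is a contradiction for $c$ small. ∎

**Lemma 20.** *Let $\psi$ be bounded with $\mathsf S\psi(z)=0$. There is a function $g$ such that, for all $x$,*
$$\mathsf S\psi(x)=(x-z)\,\mathsf Sg(x),\qquad \mathsf S(g^2)(x)\le\mathsf S(\psi^2)(x),\qquad \|g\|_\infty\le2\|\psi\|_\infty .$$

**Proof.** Define
$$g(y)=\frac1{\phi(y-z)}\int_y^\infty\psi(t)\phi(t-z)\,dt=-\frac1{\phi(y-z)}\int_{-\infty}^y\psi(t)\phi(t-z)\,dt .$$
The Mills ratio bounds give $|g(y)|\le\|\psi\|_\infty\min(\sqrt{\pi/2},\,1/|y-z|)$. Almost everywhere, $g$ solves Stein's equation $\psi(y)=(y-z)g(y)-g'(y)$, so $g$ is bounded and Lipschitz. For $Y\sim\mathcal N(x,1)$, Gaussian integration by parts gives
$$\mathbb E\psi(Y)=(x-z)\,\mathbb Eg(Y),\qquad \mathbb E\psi(Y)^2=\mathbb Eg(Y)^2+\mathbb E\big(g'(Y)+(x-z)g(Y)\big)^2.\qquad∎$$

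### D.2 Proof of Proposition 12

Let $M=N+1$. Draw the Bernoulli means independently as $(1+\cos\vartheta)/2$. Under the first prior, $\vartheta$ is uniform on $\{2j\pi/M\}_{j=0}^{M-1}$. Under the second, it is uniform on $\{(2j+1)\pi/M\}_{j=0}^{M-1}$.

The likelihood of one arm's samples is a trigonometric polynomial in $\vartheta$ of degree less than $M$. Its average over either grid is its constant coefficient, so the data have the same law under both priors. The top atoms of the two priors differ by $\sin^2(\pi/(2M))\ge M^{-2}$. Hence, under one prior, the estimator misses that prior's top atom by at least $1/(2M^2)$ with probability at least $\frac12$.

By Chebyshev's inequality, at least $K/(2M)$ arms lie at the top atom with probability at least $\frac34$. So some instance with this property has $\operatorname{MSE}\ge1/(16M^4)\ge K^{-1/6}$.

That instance has at most $M$ distinct nonzero gaps. They have the form $\sin^2(j\pi/M)$ or $\sin(j\pi/M)\sin((j+1)\pi/M)$, so each is at least $4/M^2$. Inequality (3), whose proof does not use richness, gives
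$$\rho^2\le CM^2(2M^6)^{2M}/K\le K^{-1/2}$$
when $c$ is small and $K$ is large. ∎

### D.3 Proof of Proposition 3

All widths equal $\gamma=\sqrt{72\log(K^2N)/N}\ge3/\sqrt N$. With probability at least $1-2Ke^{-N\gamma^2/18}\ge\frac34$, every empirical mean is within $\gamma/3$ of its expectation. Any two empirical means then differ by at most $\gamma$, so HAVER returns the average of all samples.

That average is at most $\mu_1-1/(2\sqrt N)$ with probability $\frac12$. Both events hold with probability at least $\frac14$, so $\operatorname{MSE}(\hat\mu^{\rm HAVER})\ge1/(16N)$. ∎
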